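# When Cross Validation beats Bayes: The Worst-Case Risk of Ridge Regression via Expectation Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tew, Boley and Schmidt tune ridge regression by a Bayesian expectation maximization (EM) procedure and report accuracy at least comparable to leave-one-out cross validation (LOOCV). We determine how far this comparison can hold uniformly over the regression coefficients. The setting is in-sample prediction in a well-specified Gaussian linear model with a fixed, full-rank $n\times p$ design and $4\le p\le n/10$.

Least squares pays for $p$ parameters. LOOCV pays for $O(p)$, provided that its grid contains zero and the leverages are at most $1/2$. We show that, as $p\to\infty$ with $p/n\to0$, the best choice among the limits of EM pays for $(2+o(1))p^2$ parameters on the worst design. For $p\sim b\sqrt n$, its worst-case prediction error therefore tends to $e^{2b^2}$ times the noise variance, on designs where LOOCV is consistent. If the design is standardized, the eigenvalues of its correlation matrix are at least $n^{-\alpha}$, and $p\gg\log n$, the sharp value is $\alpha p\log n$ instead. For each individual design, an explicit sum of spectral gaps gives the cost within a factor $O(\log^*p)$. The lower bounds also hold for evidence maximization, and for the posterior mean under any non-increasing hyperprior density.

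## 1 Introduction

For a design $X\in\mathbb R^{n\times p}$ and responses $y\in\mathbb R^n$, ridge regression returns

$$\hat\beta_t=\arg\min_\beta\left\{\|y-X\beta\|^2+t^{-1}\|\beta\|^2\right\},$$

where $\hat\beta_0=0$ and $\hat\beta_\infty$ is the least squares estimate. The penalty $\lambda=1/t$ is commonly chosen by LOOCV. Tew, Boley and Schmidt [1] instead treat $t=\tau^2$ as a prior variance and learn it by a fast EM algorithm. They support its accuracy with experiments, with a unimodality theorem that assumes a lower bound on the smallest eigenvalue $\gamma_n$ of $X^{\rm T}X/n$, and with a minimaxity result for a variant with $X=I$, known noise variance and $p\ge6$.

The minimaxity result is a guarantee for every coefficient vector. We ask how much of it extends to general designs. Let $y\sim N(X\beta,\sigma^2I)$ and define

$$\operatorname{cost}(\hat\beta,X)=n\log\left(1+\sup_{\beta,\sigma}\frac{\mathrm E\|X\hat\beta-X\beta\|^2}{n\sigma^2}\right).$$

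The mean squared error for predicting new responses at the same design points is, at worst, $e^{\operatorname{cost}/n}$ times $\sigma^2$. Least squares has cost $n\log(1+p/n)\approx p$, so the cost counts the parameters that an estimator pays for. An estimator is uniformly consistent for prediction exactly when its cost is $o(n)$.

We show that the cost of Bayesian tuning is governed by

$$\Lambda(X)=\sum_{j=1}^p j\left(1-\frac{d_{j+1}}{d_j}\right),\tag{1}$$

where $d_1\ge\dots\ge d_p>0$ are the eigenvalues of $X^{\rm T}X$ and $d_{p+1}=0$. This quantity lies between $p$ and $p(p+1)/2$. We also find the exact leading constant for the worst design, with and without an eigenvalue assumption (Table 1). In particular, uniform consistency can already fail in the regime $p=O(\sqrt n)$ for which [1] states its computational advantage. The lower bounds apply to all stationary points of the EM objective at once, so neither restarts nor global optimization can avoid them.

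**Table 1:** Worst-case costs for $4\le p\le n/10$. The LOOCV bound requires $\lambda=0$ in the grid and leverages at most $1/2$; our extremal designs have such leverages. The last two rows concern standardized designs with $\log n\ll p\ll n$ and fixed $\alpha>0$.

| Design | LOOCV | Best Bayesian ridge estimator |
|---|---|---|
| A given $X$ | $\le 7.5p$ | between $c\Lambda/\log^*p$ and $150\Lambda$ |
| Worst $X$ with $\gamma_n\ge n^{-\alpha}$ | $\le 7.5p$ | $(\alpha+o(1))\,p\log n$ |
| Worst $X$ | $\le 7.5p$ | $(2+o(1))\,p^2$ |

Sec. 2 gives the LOOCV baseline and reviews earlier work, and Sec. 3 defines the Bayesian estimators. Sec. 4 states the risk bounds. Sec. 5 shows that on some designs the failure occurs for most signals. All proofs are in the appendices.

## 2 Ridge Tuning and Worst-Case Risk

Throughout, $X$ has full column rank and $4\le p\le n/10$. We call $X$ *standardized* if its columns have mean zero and squared norm $n$. For such designs, all results hold whether or not $y$ is centered before fitting. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\log^*$ is the iterated logarithm.

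Least squares is minimax [2], so every estimator satisfies

$$\operatorname{cost}(\hat\beta,X)\ge n\log(1+p/n)\ge p/2.\tag{2}$$

LOOCV minimizes $\sum_i e_i(\lambda)^2/(1-H_{ii}(\lambda))^2$ over a grid, where $H(\lambda)$ is the ridge hat matrix and $e(\lambda)=y-H(\lambda)y$. Much finer optimality results are known for criteria of this kind [3], but an elementary bound suffices here (see Appendix A).

**Proposition 2.1.** *If the grid contains $\lambda=0$ and all leverages $H_{ii}(0)$ are at most $1/2$, then LOOCV has cost at most $7.5p$.*

Under these conditions, no method improves on the worst-case cost of LOOCV by more than a constant factor.

Earlier work on the frequentist risk of Bayesian tuning follows two lines. The first asks when adaptive ridge rules are minimax. Casella [4] gives necessary and sufficient conditions within a class of such rules, and Maruyama and Strawderman [5] construct minimax generalized Bayes rules from priors adapted to the design. Our question is how large the maximal risk becomes for the ordinary isotropic prior.

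The second line studies the marginal likelihood in nonparametric models. Wahba [6] and Szabó, van der Vaart and van Zanten [7] show that it can give suboptimal rates for very smooth signals. Rousseau and Szabó [8] characterize contraction rates for its global maximizer, and for hierarchical Bayes, through prior small-ball probabilities and up to slowly diverging factors. Closest in mechanism is the work of Hadji and Szabó [9]. They show that estimating the length scale of a prior with exponentially decaying variances causes oversmoothing and loss of coverage.

Separately, Grünwald and van Ommen [10] exhibit failures of Bayesian linear regression under misspecified noise, whereas our noise model is correct. We know of no earlier matching bounds on the maximal risk that cover general designs and all stationary points. The latter matters because likelihoods of this type can be multimodal [11].

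## 3 Bayesian Ridge Estimators

The hierarchy of [1] takes $\beta\mid t,\sigma^2\sim N(0,t\sigma^2I)$, the prior $d\sigma^2/\sigma^2$, and a hyperprior density $\pi(t)$. Write $X=U\Sigma V^{\rm T}$ for the compact singular value decomposition, and put

$$z=U^{\rm T}y=\theta+\sigma\xi,\qquad \theta=\Sigma V^{\rm T}\beta,\qquad R_\infty=\|y\|^2-\|z\|^2 .$$

Here $\xi\sim N(0,I_p)$. Independently, $R_\infty/\sigma^2$ is chi-squared with $n-p$ degrees of freedom, or $n-p-1$ if $y$ is centered. The ridge fit multiplies $z_j$ by $w_j=w_j(t)=td_j/(1+td_j)$. With $N=n+2$, define

$$\mathrm{df}(t)=\sum_jw_j,\qquad R(t)=R_\infty+\sum_jz_j^2(1-w_j),\qquad S(t)=-tR'(t)=\sum_jz_j^2w_j(1-w_j).$$

**Expectation Maximization.** The algorithm of [1] treats $\beta$ as missing data. It therefore decreases twice the negative log marginal posterior of $(t,\sigma^2)$,

$$F(t,\sigma^2)=N\log\sigma^2+\frac{R(t)}{\sigma^2}+\sum_j\log(1+td_j)-2\log\pi(t).$$

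The stationary points of $F$ are given by $\sigma^2=R(t)/N$ and

$$\frac{NS(t)}{R(t)}=\mathrm{df}(t)+h(t),\qquad h(t)=-\frac{2t\pi'(t)}{\pi(t)},\tag{3}$$

which is a version of MacKay's evidence equation [12]. The half-Cauchy prior used in [1] has $h(t)=1+2t/(1+t)\in(1,3)$. From any starting point, every limit point of the EM iterates of $t$ is zero or solves (3) (see Appendix A). We write $t^+$ for the largest solution under this prior, with $t^+=0$ if there is none.

**The Class of Estimators.** A *plug-in estimator* is $\hat\beta_{\hat t}$, where $\hat t=\hat t(y)\in[0,\infty)$ is any measurable choice satisfying

$$NS(\hat t)\ge R(\hat t)\,\mathrm{df}(\hat t).\tag{4}$$

This includes $\hat t=0$ and every solution of (3) for every non-increasing $\pi$, and hence every limit of EM. It also includes every stationary point of the marginal likelihood, where $nS=R\,\mathrm{df}$.

A *Bayesian ridge estimator* is either a plug-in estimator or the posterior mean of $\beta$ under a proper non-increasing density $\pi$ on $(0,\infty)$. The density may depend on $X$. Let $\operatorname{cost}_B(X)$ be the infimum of the cost over this class.

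## 4 Risk Bounds via Singular Value Decomposition

**Individual Designs.** The first theorem relates the cost to the spectral sum (1). It is proved in Appendices B and D.

**Theorem 4.1.** *For every full-rank design with $4\le p\le n/10$,*

$$\frac{c\,\Lambda(X)}{\log^*p}\le\operatorname{cost}_B(X)\le\operatorname{cost}(\hat\beta_{t^+},X)\le150\,\Lambda(X).$$

*If $\Lambda(X)\ge Cp\log p$, then also $\operatorname{cost}_B(X)\ge c\Lambda(X)$.*

Consequently, when $p\log p=o(n)$, a uniformly consistent Bayesian ridge estimator exists if and only if $\Lambda(X)=o(n)$.

The theorem also identifies favorable designs. We always have $\Lambda\le p(1+\log(d_1/d_p))$, and polynomial decay $d_j\propto j^{-b}$ gives $\Lambda\le(1+b)p$. For bounded condition number or polynomial decay, the minimaxity result of [1] thus extends to $\hat\beta_{t^+}$ up to a constant. In contrast, geometric decay $d_{j+1}\le d_j/2$ gives $\Lambda\ge p^2/4$.

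**Worst Designs.** Over classes of designs, the leading constant can be found exactly (see Appendices B and E).

**Theorem 4.2.** *Let $p\to\infty$ and $p/n\to0$, and take suprema over standardized full-rank designs.*

*(a) $\sup_X\operatorname{cost}_B(X)=(2+o(1))\,p^2$.*

*(b) If $\kappa\to\infty$ and $\log\kappa=o(p)$, then $\sup_{X:\,\gamma_n\ge1/\kappa}\operatorname{cost}_B(X)=(1+o(1))\,p\log\kappa$.*

*The estimator $\hat\beta_{t^+}$ attains both upper bounds. Both lower bounds hold on designs with leverages at most $2p/n$. The lower bound in (b) holds with $d_1/d_p\le\kappa$ and with coefficients satisfying $\|\beta\|^2\le2\sigma^2p\kappa/n$.*

For $p\sim b\sqrt n$, part (a) gives a limiting worst-case prediction error of $e^{2b^2}\sigma^2$. On the same designs LOOCV attains $\sigma^2$. These designs are extremely ill-conditioned, as Theorem 4.1 shows they must be.

Part (b) covers the assumption $\gamma_n\ge n^{-\alpha}$, $0<\alpha<1$, from the unimodality theorem of [1]. For $p\gg\log n$, Bayesian tuning then loses the factor $\alpha\log n$ against least squares. When $2p\le n^{1-\alpha}$, this happens even with $\|\beta\|\le\sigma$. When $p\sim bn/\log n$, the limiting worst-case prediction error is $e^{\alpha b}\sigma^2$.

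The constant 2 has a simple informal explanation. If the eigenvalues are well separated, direction $j$ contributes at most $z_j^2/4$ to $S(t)$, and does so where $\mathrm{df}(t)\approx j$. By (3), it creates a stationary point only if $z_j^2$ exceeds about $4j$ times the estimated noise variance. A total signal of $\sum_j4j\sigma^2\approx2p^2\sigma^2$ can therefore be discarded. The discarded signal also inflates the variance estimate $R(t)/N$ and so raises the other thresholds. This compounding produces the exponential.

**Initialization.** The EM iteration itself comes close to the upper bounds if it starts from least squares (see Appendix B).

**Proposition 4.3.** *Start the algorithm of [1] at $t=\infty$ and $\sigma^2=R_\infty/(n-p-1)$, and stop it by any rule. The resulting estimator has cost at most $(\sqrt B+\sqrt p)^2$, where*

$$B=\frac{n(p+3)}{n-3p-7}\,\min\{4p+2,\ 4+\log(d_1/d_p)\}.$$

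Asymptotically, this is within a factor of two of Theorem 4.2(a). For condition number at most $\kappa$, it matches Theorem 4.2(b).

## 5 Typical Signals

The lower bounds above use constructed signals. When the spectrum is spread out and $p$ is somewhat larger than $\sqrt n$, almost every signal direction causes failure. Let $D(X)$ be the largest number of eigenvalues $d_j$ in an interval of the form $[x,2x)$.

**Theorem 5.1.** *Fix $\rho>0$, and draw $X\beta$ uniformly from the sphere of squared radius $\rho n\sigma^2$ in the column space of $X$. If $n\to\infty$, $p\le n/10$ and $p^2/(D(X)\,n\log^2n)\to\infty$, then every plug-in estimator satisfies*

$$\|X\hat\beta\|/\|X\beta\|\to0\quad\text{in probability.}$$

*The conditions hold for the standardized features $x,x^2,\dots,x^p$ at the nodes $x_i=\cos(\pi(i-\frac12)/n)$, whenever $\sqrt n\log^2n\ll p\ll n$.*

The proof is in Appendix F. In this polynomial regression, every limit of EM explains a vanishing fraction of the variance, however large the fixed signal-to-noise ratio is. The leverages are at most $2p/n$, so LOOCV with zero in its grid is consistent. Both statements concern exact arithmetic.

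## 6 Conclusion

For $p\le n/10$, the worst-case accuracy of Bayesian ridge tuning is determined, up to a factor $O(\log^*p)$, by the relative gaps in the spectrum of the design. The largest stationary point is within a constant of minimax when $\Lambda=O(p)$. On the worst designs, every Bayesian ridge estimator is worse than LOOCV by a factor of order at least $p$. These results are compatible with the experiments in [1], whose simulated coefficients are drawn from the prior family.

Several questions remain open. We do not remove the factor $\log^*p$ when $\Lambda<Cp\log p$. The lower bounds concern limits of EM and do not cover early stopping, and the upper bounds do not cover the default initialization $t=1$. We also do not treat $p>n/10$ or prediction at new design points.

## A Basic Properties of LOOCV and EM

### A.1 Proof of Proposition 2.1

Write $H_i=H_{ii}(0)$. At the selected penalty, the LOOCV criterion is at least the residual sum of squares, which equals $R_\infty+\|X\hat\beta-X\hat\beta_\infty\|^2$. It is also at most the criterion at $\lambda=0$. Hence

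$$\|X\hat\beta-X\hat\beta_\infty\|^2\le\sum_ie_i(0)^2\left((1-H_i)^{-2}-1\right).$$

Since $\mathrm E\,e_i(0)^2\le\sigma^2(1-H_i)$ and $\sum_iH_i=p$, the right side has expectation at most

$$\sigma^2\sum_iH_i\frac{2-H_i}{1-H_i}\le3p\sigma^2.$$

Least squares has risk $p\sigma^2$. Minkowski's inequality and $\log(1+x)\le x$ bound the cost by $(1+\sqrt3)^2p<7.5p$. ∎

### A.2 Limit Points of EM

This is the standard argument of [13]. Suppose that a subsequence of the iterates has $t_k\to t\in(0,\infty]$. The values of $F$ are non-increasing, and $R\ge R_\infty>0$ almost surely. This forces $t<\infty$ and keeps $\sigma_k^2$ in a compact subset of $(0,\infty)$ along the subsequence.

Let $x=(t,\sigma^2)$ be a limit point. The EM map is continuous, so one step from $x$ does not decrease $F$. A step decreases $F/2$ by at least the decrease in the Q-function, so $x$ minimizes $Q(\cdot\mid x)$. The gradients of $Q(\cdot\mid x)$ and $F/2$ agree at $x$, and thus $x$ is stationary. ∎

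## B Proofs of the Upper Bounds

### B.1 A Discrete Form of $\Lambda$

Set $a_1=p$ and $a_{\ell+1}=\#\{i:d_i\ge2d_{a_\ell}\}$, stopping when $a_{K+1}=0$. The $a_\ell$ strictly decrease, and $d_{a_{\ell+1}}\ge2d_{a_\ell}$ for $\ell<K$. With $A=\sum_{\ell\le K}a_\ell$, we have

$$A/2\le\Lambda\le2A.\tag{5}$$

To see this, put $\Delta_j=1-d_{j+1}/d_j$. For $\ell<K$,

$$\sum_{j=a_{\ell+1}}^{a_\ell-1}\Delta_j\ge1-\frac{d_{a_\ell}}{d_{a_{\ell+1}}}\ge\frac12,$$

so $\Lambda\ge p+\frac12\sum_{\ell\ge2}a_\ell$. Conversely, $\Delta_j\le\min\{1,\log(d_j/d_{j+1})\}$ gives $\sum_{j=a_{\ell+1}+1}^{a_\ell}\Delta_j\le1+\log2<2$ for all $\ell\le K$.

### B.2 Two Lemmas

Put $\nu=n-3p-7$. Our assumptions give $\nu\ge n/2$.

**Lemma B.1.** *Let $t_0\ge0$, and let $g$ be continuous with $0\le g\le p+3$. Suppose that $(n-p-1)S(t)\le g(t)R(t)$ for all $t>t_0$. Then $\nu\log(R(t_0)/R_\infty)$ is at most each of*

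$$\text{(a)}\ \ 2(p+3)+4\sum_{j=1}^pg(1/d_j),\qquad\text{(b)}\ \ 2(p+3)+\frac92\sum_{\ell=1}^Kg(1/d_{a_\ell}),$$

$$\text{(c)}\ \ 4(p+3)+\int_{1/d_1}^{1/d_p}g(t)\,\frac{dt}t .$$

*Proof.* Let $T_j=R_\infty+\sum_{i>j}z_i^2$ and $S_j(t)=\sum_{i\le j}z_i^2w_i(1-w_i)$. Suppose that $t\ge t_0$ and $td_j\ge1$. Then $w_i\ge1/2$ for $i\le j$, so $R(t)\le T_j+2S_j(t)$. Substituting this in the hypothesis and using $S_j\le S$ gives

$$S_j(t)\le\frac{g(t)}\nu T_j,\qquad R(t)\le\left(1+\frac{2(p+3)}\nu\right)T_j.\tag{6}$$

Let $j_0=\#\{j:t_0d_j\ge1\}$. Then $R(t_0)\le(1+2(p+3)/\nu)T_{j_0}$. This follows from (6) if $j_0\ge1$, and from $R\le T_0$ otherwise.

(a) For $j>j_0$, apply (6) at $t=1/d_j$, where $S_j\ge z_j^2/4$. This gives $T_{j-1}/T_j\le1+4g(1/d_j)/\nu$. Multiply these inequalities and use $T_p=R_\infty$.

(b) For $a_\ell>j_0$, apply (6) at $t=1/d_{a_\ell}$. Each $i$ with $a_{\ell+1}<i\le a_\ell$ has $w_i(1-w_i)\ge2/9$. Hence $T_{a_{\ell+1}}/T_{a_\ell}\le1+9g(1/d_{a_\ell})/(2\nu)$. Multiply until $a_{\ell+1}\le j_0$, at which point $T_{j_0}\le T_{a_{\ell+1}}$.

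(c) If $t_0\ge1/d_p$, use (6) with $j=p$. Otherwise use (6) at $t=1/d_p$, and integrate $-d\log R/d\log t=S/R\le g/\nu$ from $\max(t_0,1/d_1)$ to $1/d_p$. If $t_0<1/d_1$, one more factor is needed. At $t=1/d_1$ all $w_j\le1/2$, so

$$R(t_0)\le R(0)\le R(t)+2S(t)\le(1+2(p+3)/\nu)R(t).\qquad∎$$

**Lemma B.2.** *If $n\log(R(\hat t)/R_\infty)\le B$ almost surely for a constant $B>0$, then $\hat\beta_{\hat t}$ has cost at most $(\sqrt B+\sqrt p)^2$.*

*Proof.* We have

$$\|X\hat\beta_{\hat t}-X\hat\beta_\infty\|^2=\sum_jz_j^2(1-w_j)^2\le R(\hat t)-R_\infty\le R_\infty(e^{B/n}-1).$$

Put $u=(1+\sqrt{p/B})^2$. By $\mathrm ER_\infty\le n\sigma^2$, Minkowski's inequality and $e^{B/n}-1\ge B/n$,

$$\frac{\mathrm E\|X\hat\beta_{\hat t}-X\beta\|^2}{n\sigma^2}\le\left(\sqrt{p/n}+\sqrt{e^{B/n}-1}\right)^2\le u\,(e^{B/n}-1)\le e^{uB/n}-1.$$

The last step is Bernoulli's inequality. ∎

### B.3 Upper Bounds in Theorems 4.1 and 4.2

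The function $NS/R-\mathrm{df}-h$ tends to $-(p+3)$ at infinity and has no zero above $t^+$. Lemma B.1 therefore applies with $t_0=t^+$ and $g=\mathrm{df}+3$.

For Theorem 4.1, use $\mathrm{df}(1/d_{a_\ell})\le a_\ell+\sum_{i>a_\ell}d_i/d_{a_\ell}$. For fixed $i$, the terms $d_i/d_{a_\ell}$ with $a_\ell<i$ sum to at most 2. Hence

$$\sum_\ell g(1/d_{a_\ell})\le A+2p+3K\le6A.$$

Bound (b) is then at most $31A\le62\Lambda$. Lemma B.2 with $B=124\Lambda$, together with $p\le\Lambda$, gives cost at most $150\Lambda$.

For Theorem 4.2(a), pairing $(i,j)$ with $(j,i)$ gives the identity

$$\sum_j\mathrm{df}(1/d_j)=\sum_{i,j}\frac{d_i}{d_i+d_j}=\frac{p^2}2.$$

Bound (a) thus equals $2p^2+14p+6$.

For Theorem 4.2(b), we have $\sum_jd_j=np$ and $d_p\ge n/\kappa$. By Jensen's inequality,

$$\int_0^{1/d_p}\mathrm{df}(t)\,\frac{dt}t=\sum_j\log(1+d_j/d_p)\le p\log(1+\kappa).$$

Bound (c) is therefore at most $4(p+3)+p\log(1+\kappa)+3\log(p\kappa)=(1+o(1))p\log\kappa$. In both parts $n/\nu\to1$, and Lemma B.2 completes the proof. ∎

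### B.4 Proof of Proposition 4.3

At the iterate $(t_k,\sigma_k^2)$, the E-step of [1] computes

$$\mathrm{ESS}_k=\|y-X\hat\beta_{t_k}\|^2+\sigma_k^2\,\mathrm{df}(t_k),\qquad\mathrm{ESN}_k=\|\hat\beta_{t_k}\|^2+\sigma_k^2\sum_j(d_j+1/t_k)^{-1}.$$

The M-step minimizes

$$(n+p+2)\log\sigma^2+\frac{\mathrm{ESS}_k}{\sigma^2}+\frac{\mathrm{ESN}_k}{t\sigma^2}+(p+1)\log t+2\log(1+t).$$

Its first-order conditions are

$$\mathrm{ESN}_k=(p+h(t_{k+1}))\,t_{k+1}\sigma_{k+1}^2,\qquad\mathrm{ESS}_k=(N-h(t_{k+1}))\,\sigma_{k+1}^2.$$

Let $\hat t$ be the returned iterate. The case $\hat t=\infty$ is least squares. Otherwise fix a finite $s>\hat t$, and let $k$ be the first index with $t_{k+1}<s$. For $i\le k$ we have $t_i\ge s$, and so

$$(n-1)\sigma_{i+1}^2\le\mathrm{ESS}_i\le R(s)+p\sigma_i^2.$$

Induction from the initial value gives $\sigma_{k+1}^2\le R(s)/(n-p-1)$. Moreover, $\|\hat\beta_t\|^2=tS(t)$ is non-decreasing in $t$. Therefore

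$$S(s)\le\frac{\mathrm{ESN}_k}{t_{k+1}}\le(p+3)\sigma_{k+1}^2\le\frac{(p+3)R(s)}{n-p-1}.$$

Apply parts (a) and (c) of Lemma B.1 at $\hat t$ with $g=p+3$, and then Lemma B.2. ∎

## C Construction of a Discarded Signal

All lower bounds in Sec. 4 use the next lemma. As in [7], we control the sign of the derivative of the marginal likelihood. The noise is handled through the ordering of the ridge weights, in the spirit of [14]. Put $W(t)=\sum_jw_j(t)^2$.

**Lemma C.1.** *Let $0<\delta\le1/10$ and $t_1>0$. Let $I$ index a set of distinct eigenvalues, and let the numbers $c_j>0$, $j\in I$, satisfy*

$$\sum_{i\in I,\ i<j}\frac{c_i}{d_i/d_j-1}\le\frac N2\qquad\text{for all }j\in I,\tag{7}$$

$$\sum_{j\in I}c_jw_j(t)(1-w_j(t))\le\left(1-4\delta-\frac pN\right)W(t)\qquad\text{for all }t\ge t_1.\tag{8}$$

*Write $W_1=W(t_1)$, and suppose that*

$$\eta=\frac{100p}{\delta^2W_1^2}+2\sum_{j\in I}e^{-\delta^2c_j/16},\qquad\omega=\max_{j\in I}w_j(2t_1)+2^{1-\delta W_1/2}$$

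*satisfy $\eta\le1$ and $(1+\delta)\omega\le1$. Then*

$$\operatorname{cost}_B(X)\ge(1-\eta)\,(1-(1+\delta)\omega)^2\;n\sum_{j\in I}\log(1+c_j/N).$$

*For all Bayesian ridge estimators, the bound is witnessed by $\sigma=1$ and a single $\beta$ with $\|\beta\|^2=\sum_{j\in I}c_j/d_j$.*

*Proof.* **The signal.** Consider the rational function

$$\Phi(t)=N\prod_{j\in I}\left(1+\frac{c_j}{N(1+td_j)}\right).$$

Its partial fraction expansion is

$$\Phi(t)=N+\sum_{j\in I}r_j(1-w_j(t)),\qquad r_j=c_j\prod_{i\in I\setminus\{j\}}\left(1+\frac{c_i}{N(1-d_i/d_j)}\right).$$

The factors with $i>j$ exceed one. By (7), those with $i<j$ are positive and have product at least $1/2$. So $r_j\ge c_j/2$, and we may set $\theta_j=\sqrt{r_j}$ on $I$ and $\theta_j=0$ elsewhere. Evaluating $\Phi$ at zero and $t(\Phi-N)$ at infinity gives

$$\|\theta\|^2=N\left(\prod_{j\in I}(1+c_j/N)-1\right),\qquad\|\beta\|^2=\sum_j\frac{\theta_j^2}{d_j}=\sum_{j\in I}\frac{c_j}{d_j}.\tag{9}$$

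Logarithmic differentiation of the product and (8) give, for $t\ge t_1$,

$$\sum_j\theta_j^2w_j(1-w_j)=-t\Phi'(t)\le\frac\Phi N\sum_{j\in I}c_jw_j(1-w_j)\le\left(1-4\delta-\frac pN\right)\frac{\Phi W}N.\tag{10}$$

**The noise.** Let

$$M=\max_{k\le p}\Big|\sum_{j\le k}(\xi_j^2-1)\Big|,\qquad M'=\big|R_\infty+\|\xi\|^2-N\big|,\qquad Z=3M+\frac pNM'.$$

Doob's inequality gives $\mathrm EM^2\le8p$. Also $\mathrm E(pM'/N)^2\le p^2(2n+9)/N^2\le p$. Hence $\mathrm EZ^2\le100p$. By Markov's inequality and the Gaussian tail bound, the event

$$Z\le\delta W_1\qquad\text{and}\qquad|\xi_j|\le\delta\theta_j/2\ \text{ for all }j\in I$$

has probability at least $1-\eta$. We work on this event, on which $|z_j^2-\theta_j^2-\xi_j^2|\le\delta\theta_j^2$ for every $j$.

The sequences $(w_j)$ and $(w_j^2)$ are non-increasing in $j$ and lie in $[0,1]$. Summation by parts therefore bounds both $|\sum_j(\xi_j^2-1)w_j|$ and $|\sum_j(\xi_j^2-1)w_j^2|$ by $M$, simultaneously for all $t$. It follows that

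$$S\le(1+\delta)(-t\Phi')+\mathrm{df}-W+2M,$$

$$R\ge N-M'-M-\mathrm{df}+(1-\delta)(\Phi-N).$$

Now use $W\le\mathrm{df}\le p$, $\mathrm{df}^2\le pW$, $W\ge W_1$ and (10). For $t\ge t_1$,

$$\begin{aligned}\frac{R\,\mathrm{df}}N-S&\ge\left(1-\frac pN\right)W-Z+(1-\delta)\left(\frac\Phi N-1\right)W-(1+\delta)(-t\Phi')\\&\ge\left[\left(1-\delta-\frac pN\right)-(1+\delta)\left(1-4\delta-\frac pN\right)\right]\frac{\Phi W}N\ \ge\ \frac{2\delta\,\Phi W}N.\end{aligned}$$

Since $W_1\le p$, we have $M'\le\delta N$, and thus $R\le N+M'+(1+\delta)(\Phi-N)\le2\Phi$. We conclude that

$$\mathrm{df}(t)-\frac{NS(t)}{R(t)}\ge\delta W_1\qquad\text{for all }t\ge t_1.\tag{11}$$

**The loss.** By (4) and (11), every plug-in estimator has $\hat t<t_1$.

For the posterior mean, the posterior density of $t$ is

$$f(t)\propto\pi(t)\,R(t)^{-n/2}\prod_j(1+td_j)^{-1/2}.$$

The derivative of the logarithm of the last two factors with respect to $\log t$ is $(nS/R-\mathrm{df})/2$. By (11) and the monotonicity of $\pi$, we get $f(2t)\le2^{-\delta W_1/2}f(t)$ for $t\ge t_1$. The posterior probability of $t>2t_1$ is thus at most $2^{1-\delta W_1/2}$.

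In both cases, the fit has coordinates $\hat w_jz_j$ with $0\le\hat w_j\le\omega$ for $j\in I$. Hence

$$\mathrm E\|X\hat\beta-X\beta\|^2\ge u\|\theta\|^2,\qquad u=(1-\eta)(1-(1+\delta)\omega)^2.$$

The claim follows from (9), $N\ge n$, and the inequality $1+u(e^x-1)\ge e^{ux}$ for $u\in[0,1]$. ∎

## D Proof of the Lower Bounds in Theorem 4.1

Let $C_0$ be a large absolute constant. Fix an index $2\le L\le K$ with $a_L\ge C_0\sqrt p$, if there is one. We apply Lemma C.1 with $\delta=1/10$, $t_1=1/d_{a_L}$, $I=\{a_1,\dots,a_{L-1}\}$ and

$$c_{a_\ell}=\frac{v_\ell}{48},\qquad v_\ell=\min_{\ell<k\le L}a_k(3/2)^{k-\ell-1}.$$

Note that $a_L\le v_\ell\le a_{\ell+1}$. Condition (7) holds because $c_j\le p/48$ and $\sum_{i\ge1}(2^i-1)^{-1}\le2$.

To check (8), take $t\ge t_1$ and let $k\le L$ be the smallest index with $td_{a_k}\ge1$. Then $W(t)\ge a_k/4$.

- For $\ell\ge k$, we have $v_\ell\le a_k$ and $1-w_{a_\ell}\le2^{-(\ell-k)}$.
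- For $\ell<k$, we have $v_\ell\le a_k(3/2)^{k-\ell-1}$ and $w_{a_\ell}\le2^{-(k-\ell-1)}$.

Summing gives $\sum_\ell v_\ell w_{a_\ell}(1-w_{a_\ell})\le2a_k+4a_k\le24W(t)$. This implies (8), since $1-4\delta-p/N\ge1/2$.

We also have $W_1\ge C_0\sqrt p/4$, and $c_j\ge C_0\sqrt p/48$ and $w_j(2t_1)\le1/2$ on $I$. For large $C_0$, this gives $\eta\le1/2$ and $\omega\le0.6$, uniformly in $p$. Therefore $\operatorname{cost}_B(X)\ge c\sum_{\ell<L}v_\ell$.

Let $b_L=1+\lceil\log_{3/2}(p/a_L)\rceil$. If $\ell+b_L\le L$, then $v_\ell\ge a_{\ell+b_L}$. Indeed, the terms of the minimum with $k\le\ell+b_L$ are at least $a_{\ell+b_L}$, and the remaining terms are at least $p$. Thus

$$\operatorname{cost}_B(X)\ge c\sum_{b_L<k\le L}a_k.\tag{12}$$

This also holds trivially for $L=1$.

It remains to choose $L$. Call $k$ *good* if $a_k\ge\max\{C_0\sqrt p,\ p/k^2\}$. The $a_k$ are distinct integers, so the other indices contribute at most $(C_0^2+2)p$ to $A$. For good $L$, we have $b_L\le2+5\log L$. Applying (12) to the largest good index $L_1\le p$, if one exists, gives

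$$A\le Cp\log p+C\operatorname{cost}_B(X).$$

Together with (5), this proves the last assertion of the theorem.

For the general bound, let $L_{i+1}$ be the largest good index not exceeding $2+5\log L_i$. Stop when there is none or when $L_i\le20$. This takes $O(\log^*p)$ steps, and the intervals $(2+5\log L_i,\ L_i]$ cover all good indices above 20. Applying (12) to each $L_i$ gives

$$A\le Cp+C(\log^*p)\operatorname{cost}_B(X).$$

Now (2) and (5) give $\operatorname{cost}_B(X)\ge c\Lambda/\log^*p$. ∎

## E Proof of the Lower Bounds in Theorem 4.2

Every positive spectrum with sum $np$ belongs to a standardized design with leverages at most $2p/n$. To construct one, take

$$U_{ij}=\sqrt{2/n}\,\cos\left(\pi j(i-\tfrac12)/n\right),\qquad 1\le j\le p.\tag{13}$$

These columns are orthonormal and have mean zero. By the Schur–Horn theorem, there is an orthogonal $V$ for which $V\Sigma^2V^{\rm T}$ has constant diagonal $n$. Then $X=U\Sigma V^{\rm T}$ has the required properties.

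It therefore suffices to specify the spectrum up to scale. In both parts we fix $\delta\in(0,1/10]$, let $n\to\infty$, and finally let $\delta\to0$.

### E.1 Part (a)

Take $d_j\propto q^{-j}$ with $q=\log p$. Put

$$j_0=\lceil p^{3/4}\rceil,\qquad t_1=1/d_{j_0},\qquad I=\{j:j_0<j\le p\},\qquad c_j=4(1-5\delta)j.$$

The left side of (7) is $O(p)=o(N)$.

For $t\ge t_1$, let $k\ge j_0$ be the largest index with $td_k\ge q^{-1/2}$. For $j\ne k$ we have $w_j(1-w_j)\le q^{1/2-|j-k|}$ and $j\le k(1+|j-k|)$. Uniformly in $t\ge t_1$, it follows that

$$\sum_jj\,w_j(1-w_j)\le\frac k4+O(kq^{-1/2}),\qquad W(t)\ge(k-1)(1-q^{-1/2})^2=(1-o(1))k.$$

So (8) holds for large $n$. Since $W_1\ge j_0/4$, and $c_j\ge2j_0$ and $w_j(2t_1)\le2/q$ on $I$, both $\eta$ and $\omega$ tend to zero. As $\max_jc_j/N\to0$, Lemma C.1 gives

$$\operatorname{cost}_B(X)\ge(1-o(1))\sum_{j\in I}c_j=(1-5\delta-o(1))\,2p^2.\qquad∎$$

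### E.2 Part (b)

Let $\mu=\log\kappa$ and $m=\lfloor\mu/\delta\rfloor=o(p)$. Take $p-m$ eigenvalues equal to $d$, followed by $d_{p-m+k}=de^{-\delta k}$ for $1\le k\le m$. Standardization forces $d\ge n$. Hence $d_1/d_p\le\kappa$ and $\gamma_n\ge1/\kappa$. Put

$$t_1=\mu/d,\qquad I=\{p-m+k:\ k\le m,\ e^{\delta k}\ge\mu^2\},\qquad c_j=(1-5\delta)\delta p.$$

Then $|I|=(1-o(1))\mu/\delta$. For fixed $\delta$, the left side of (7) is $O(p)=o(N)$.

The function $s\mapsto e^s/(1+e^s)^2$ is unimodal, with integral 1 and maximum $1/4$. Its sum over any grid of spacing $\delta$ is therefore at most $1/\delta+1/4$. The left side of (8) is thus at most $(1-5\delta)(1+\delta/4)p\le(1-4.75\delta)p$. On the other hand, for $t\ge t_1$,

$$W(t)\ge(p-m)\left(\frac\mu{1+\mu}\right)^2=(1-o(1))p.$$

So (8) holds for large $n$. Again $\eta\to0$, and $\omega\le2/\mu+o(1)\to0$. Lemma C.1 gives

$$\operatorname{cost}_B(X)\ge(1-5\delta-o(1))\,p\log\kappa.$$

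The witnessing coefficients satisfy

$$\|\beta\|^2=\sum_{j\in I}\frac{c_j}{d_j}\le\frac{\delta p}{(1-e^{-\delta})d_p}\le\frac{2p\kappa}n.\qquad∎$$

## F Proof of Theorem 5.1

### F.1 General Designs

Write $D=D(X)$. We have $w_j(1-w_j)\le\min\{td_j,1/(td_j)\}$. Grouping the values $td_j$ into dyadic intervals gives $\sum_jw_j(1-w_j)\le4D$, and hence $S(t)\le4D\|z\|_\infty^2$. By (4), every plug-in estimator satisfies

$$\|X\hat\beta\|^2\le\mathrm{df}(\hat t)\,\|z\|_\infty^2\le\frac{4DN\|z\|_\infty^4}{R_\infty}.$$

The vector $\theta$ is a standard Gaussian vector rescaled to length $\sigma\sqrt{\rho n}$. Hence $\|z\|_\infty^2=O_P(\sigma^2n\log p/p)$. Also $N/R_\infty=O_P(\sigma^{-2})$. Therefore

$$\frac{\|X\hat\beta\|^2}{\|X\beta\|^2}=O_P\left(\frac{Dn\log^2p}{p^2}\right),$$

which tends to zero in probability.

### F.2 Polynomial Features

We use the following consequence of the bounds of Beckermann and Townsend [15, Theorem 2.1 and Sec. 5]. The decreasingly ordered eigenvalues of any real positive definite $m\times m$ Hankel matrix, $m\ge2$, satisfy

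$$\lambda_{j+k}\le Ce^{-ck/\log m}\lambda_j\qquad(1\le j\le j+k\le m).$$

The Gram matrix $G$ of $1,x,\dots,x^p$ is such a matrix. Any interval whose endpoints have ratio $8n$ thus contains $O(\log^2n)$ of its eigenvalues.

The Gram matrix of the centered features is a Schur complement of $G$, so its inverse is a $p\times p$ principal submatrix of $G^{-1}$. By interlacing, centering increases the number of eigenvalues in an interval by at most one.

Each feature is bounded by 1 in absolute value. It exceeds $0.9$ at the first node and is below $0.1$ in absolute value at the node nearest zero. Its centered squared norm therefore lies in $[1/4,n]$. By the min-max principle, standardization multiplies each ordered eigenvalue by a factor in $[1,4n]$. Hence $D(X)=O(\log^2n)$, and $p\gg\sqrt n\log^2n$ suffices.

Finally, the centered features span the same space as the Chebyshev polynomials of degrees $1,\dots,p$ at the nodes. These are proportional to the columns (13), so the leverages are at most $2p/n$. ∎
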